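\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[many]{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand*{\QEDB}{\hfill\ensuremath{\blacksquare}}
\allowdisplaybreaks

\begin{document}

\title{Efficiency and Signalling Dimension of Supplier-Led\\ Double Auctions with Concave Pay-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Stackelberg double auction of Naveen and Sundaresan, strategic link-suppliers bid first and users reply with payments. Its known efficiency bound, which is $3/4$ for quadratic costs, requires linear user pay-offs. We remove this requirement, keeping their setting of parallel links with convex costs and unlimited capacity. For arbitrary concave pay-offs we bound the efficiency of every equilibrium in terms of the costs and the largest ratio of price to marginal cost. The bound reduces to the known one for linear pay-offs, and for a single link it is the exact worst case for every cost function. We prove that multi-link equilibria exist when $xU'(x)$ is concave for each pay-off $U$. These results hold for a family of scalar-bid mechanisms indexed by $\theta\in(0,1)$, in which $\theta=1/2$ is the original one. For $L$ suppliers with fixed costs $a_\ell y^n$, we show that the worst equilibrium efficiency over all concave pay-offs is positive if and only if $\theta L>1$. For $L\ge2$ it tends to $1$ as $\theta\to1$. Finally, we consider one supplier and $M$ users with strictly concave pay-offs whose slopes vanish at infinity. Among locally Lipschitz mechanisms whose equilibria are individually rational and free of deficit, full efficiency needs at least $2M$ real signals if the supplier leads, and exactly $2M+1$ if, in addition, users pay their bids. With simultaneous moves, $M+3$ signals suffice.
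\end{abstract}

\begin{IEEEkeywords}
Double auction, Stackelberg equilibrium, efficiency loss, concave pay-offs, message space dimension.
\end{IEEEkeywords}

\section{Introduction}
We study markets in which \emph{users} buy bandwidth from \emph{link-suppliers} under rules set by a \emph{network-manager} who knows neither the pay-offs nor the costs. Data offloading and network slicing are two examples. Iosifidis et al.\ \cite{iosifidis}, building on Kelly \cite{kelly}, gave a scalar-bid double auction that is efficient when the agents take prices as given. Naveen and Sundaresan \cite{ns} showed that no trade takes place in this auction when all agents anticipate prices. Their remedy, called PAM-S, lets the suppliers bid before the users.

Their main efficiency result \cite[Th.~4]{ns} concerns a link with cost $V$ and marginal cost $v=V'$. If all user pay-offs are linear, the efficiency of PAM-S is at least
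\begin{equation}\label{old}
\inf_{c>0}\frac{c\,v^{-1}(c/2)-V(v^{-1}(c/2))}{c\,v^{-1}(c)-V(v^{-1}(c))}.
\end{equation}
With linear pay-offs, however, it is optimal to give all the bandwidth to one user, so the problem of sharing it does not arise. This paper determines what replaces (\ref{old}) for concave pay-offs, and how much of the loss can be removed.

\subsection{Related Work}
The closest work is \cite{ns}. It treats nonlinear pay-offs numerically, and explains why the usual reduction to linear pay-offs fails when the supplier is strategic. It leaves open the existence of multi-link equilibria for nonlinear pay-offs. It also asks whether letting the supplier lead lowers the number of signals needed for full efficiency.

For simultaneous bidding, Johari et al.\ \cite{jmt} prove an efficiency of $4\sqrt2-5$ when supply is not strategic. Kuleshov and Vetta \cite{kv} obtain about $0.5887$ with two or more strategic suppliers whose marginal costs are convex. Their constant is uniform over such costs, whereas ours depend on the costs. Ndrio et al.\ \cite{ndrio} treat a two-sided market with capacities. Nguyen and Vojnovi\'c \cite{nv} study a provider who leads by choosing the weights of a proportional allocation.

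The suppliers in our game compete in supply functions \cite{km}. Scalar-parameterized versions of such competition are analyzed in \cite{jt,correa,li}. Bounding a supplier's markup by its market share, as we do in Lemma~\ref{lem:foc}(b), is a standard step in that literature, where the special role of a third supplier is also familiar. Here each supplier serves many users, at different prices and with arbitrary demand curves.

Our worst-case instances use a demand curve along which the seller's profit is constant. This idea comes from work on surplus bounds for monopoly and Cournot markets; see Kremer and Snyder \cite{ks} and Condorelli and Szentes \cite{cs}. We must also account for misallocation among users and among suppliers.

\subsection{Our Contributions}
Capacities are unlimited throughout, as in the Stackelberg analysis of \cite{ns}. We embed PAM-S in a family PAM-S$(\theta)$ with the same bids and timing; PAM-S is the case $\theta=1/2$.
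\begin{enumerate}
\item Our main result (Theorem~\ref{thm:main}) extends (\ref{old}) to all concave pay-offs and any number of links. The new bound depends on the equilibrium \emph{markup}, which is $1$ for linear pay-offs and at most $1/(1-\alpha)$ when each $x^\alpha U_m'(x)$ is nondecreasing. For one link the bound is exact for every cost function.

\item We prove that multi-link equilibria exist when each $U_m$ is twice continuously differentiable and $xU_m'(x)$ is concave (Theorem~\ref{thm:exist}). This covers all the pay-offs in the numerical study of \cite{ns}.

\item For $L$ suppliers with costs $a_\ell y^n$, we show that a positive guarantee valid for \emph{all} concave pay-offs exists exactly when $\theta L>1$ (Theorem~\ref{thm:threshold}). For $L\ge2$ and fixed costs of this form, the loss at every equilibrium can be made arbitrarily small by the choice of $\theta$.

\item For a single supplier, we bound the number of signals needed for full efficiency, under the conditions described next (Theorem~\ref{thm:dim}).
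\end{enumerate}

\subsection{An Implementation Theory Perspective}
A count of real signals is meaningful only under a regularity condition, since otherwise one number can encode several. We require locally Lipschitz rules, together with individual rationality and no deficit at equilibrium. For one supplier and $M\ge4$ users, the question of \cite{ns} then has a negative answer: making the supplier lead strictly \emph{increases} the minimum dimension.

The new part here is the lower bound. Its first step is an envelope argument in the manner of Holmstr\"om \cite{holmstrom}. The upper bounds use known designs, namely Oi's two-part tariff \cite{oi} and the device of letting agents set one another's prices, as in Reichelstein and Reiter \cite{rr}. For a different setting in which several stages do reduce communication, see Segal \cite{segal}.

\subsection{Paper Outline}
Section~\ref{sec:model} gives the model. Section~\ref{sec:stack} contains the results on PAM-S$(\theta)$, and Section~\ref{sec:dim} those on signalling dimension. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

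\section{System Model}\label{sec:model}
There are $M$ users and $L$ parallel links, each with its own supplier. User $m$ receives rate $x_{m\ell}\ge0$ on link $\ell$. Write $x_m=\sum_\ell x_{m\ell}$ and $y_\ell=\sum_m x_{m\ell}$. The following assumptions are always in force.
\begin{itemize}
\item Each pay-off $U_m$ is continuous, concave and strictly increasing on $[0,\infty)$, and continuously differentiable on $(0,\infty)$, with $U_m(0)=0$. We allow $U_m'(0)=\infty$, and use the convention $0\cdot\infty=0$.
\item Each cost $V_\ell$ is strictly convex and continuously differentiable. With $v_\ell=V_\ell'$, we have $V_\ell(0)=v_\ell(0)=0$ and $v_\ell(y)\to\infty$ as $y\to\infty$.
\end{itemize}
The \emph{social utility} $W^s\in(0,\infty)$ is the value of the problem

\smallskip
SYSTEM
\begin{equation}\label{system}
\max_{(x_{m\ell})\ge0}\ \sum_m U_m(x_m)-\sum_\ell V_\ell(y_\ell).
\end{equation}
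The \emph{efficiency} $\mathcal E$ of an allocation is its objective value divided by $W^s$. For a cost $V$ and $u\ge0$, let
\[
V^*(u)=\max_{z\ge0}\{uz-V(z)\}.
\]
The derivative of $V^*$ is $v^{-1}$.

For $\alpha\in[0,1)$, let $\mathcal U_\alpha$ be the class of pay-offs for which $x^\alpha U'(x)$ is nondecreasing. Thus $\mathcal U_0$ consists of the linear pay-offs. The class $\mathcal U_\alpha$ contains all positive combinations of the functions $x^{1-\alpha'}$ with $0\le\alpha'\le\alpha$.

\section{Stackelberg Formulation with Concave Pay-offs}\label{sec:stack}
Fix $\theta\in(0,1)$ and put $k=\theta/(1-\theta)$.

\begin{tcolorbox}
{\small MECHANISM PAM-S$(\theta)$}
\begin{enumerate}
\item The suppliers simultaneously announce bids $\beta_{m\ell}\ge0$.
\item Having seen these, the users submit payments $p_{m\ell}\ge0$.
\item The network-manager allocates $x_{m\ell}=p_{m\ell}^{\theta}\beta_{m\ell}^{1-\theta}$ and passes $\sum_m p_{m\ell}$ to supplier $\ell$.
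\end{enumerate}
\end{tcolorbox}

The allocated rate maximizes the surrogate objective $p\log x-\theta\beta(x/\beta)^{1/\theta}$. For $\theta=1/2$ this is the surrogate used in \cite{iosifidis,ns}. User $m$ maximizes $U_m(x_m)-\sum_\ell p_{m\ell}$, and supplier $\ell$ maximizes $\sum_m p_{m\ell}-V_\ell(y_\ell)$. Define $P_m=\theta U_m'$.

\begin{lemma}\label{lem:resp}
Each user has a unique best response to the suppliers' bids. It is characterized by
\begin{equation}\label{resp}
\mu_m=P_m(x_m),\quad x_{m\ell}=\beta_{m\ell}\mu_m^k,\quad p_{m\ell}=\mu_mx_{m\ell}.
\end{equation}
Given $b=\sum_{j\ne\ell}\beta_{mj}$ and $q\ge0$, let $\xi(q)$ solve
\begin{equation}\label{xi}
\xi=q+bP_m(\xi)^k,
\end{equation}
and put $R_{m\ell}(q)=P_m(\xi(q))$. Then $\xi$ is continuous and increasing, and supplier $\ell$'s choice of bids is equivalent to the problem
\begin{equation}\label{supplier}
\max_{\mathbf q\ge\mathbf 0}\ \sum_m q_mR_{m\ell}(q_m)-V_\ell\Big(\sum_m q_m\Big).
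\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lemmas}.\end{IEEEproof}

\begin{definition}[Stackelberg Equilibrium and Markup]
A bid matrix, with the response (\ref{resp}), is a Stackelberg equilibrium if $(x_{m\ell})_m$ solves (\ref{supplier}) for each $\ell$. Writing $c_\ell=v_\ell(y_\ell)$, its markup is $\max_m\mu_m/\min_\ell c_\ell$.
\end{definition}

\begin{lemma}\label{lem:foc}
At every equilibrium, $c_\ell>0$ and $\mu_m<\infty$, and the following hold for all $m$ and $\ell$.
\begin{itemize}
\item[(a)] If $x_{m\ell}>0$ then $\mu_m\ge c_\ell$. If $x_{m\ell}=0$ then $\mu_m\le c_\ell$.
\item[(b)] $x_{m\ell}\ge k(1-c_\ell/\mu_m)(x_m-x_{m\ell})$.
\item[(c)] If $U_m\in\mathcal U_\alpha$ then $(1-\alpha)\mu_m\le c_\ell$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lemmas}.\end{IEEEproof}

For $L\ge2$, existence is shown in \cite{ns} only for linear pay-offs.

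\begin{theorem}\label{thm:exist}
Suppose that, on $(0,\infty)$, each $U_m$ is twice continuously differentiable and $xU_m'(x)$ is concave. Then PAM-S$(\theta)$ has a Stackelberg equilibrium for every $L$ and all costs.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:exist}.\end{IEEEproof}

\noindent\emph{Remark:} The hypothesis holds for $x^{1-\alpha}/(1-\alpha)$ with $0\le\alpha<1$, for $\log(1+x^q)$ with $0<q\le1$, and for positive combinations of these. The efficiency bounds below do not use this hypothesis. They apply to every equilibrium that exists.

\subsection{Lower Bound on Efficiency}
Fix a cost $V$ and a number $\rho\ge1$. Take $y>0$, put $c=v(y)$, and take $G\in[0,(\rho-1)cy]$. These numbers describe a supplier who sells rate $y$ for revenue $cy+G$, and so earns
\[
\pi=cy+G-V(y).
\]
Let $\lambda\ge c$ solve $V^*(\lambda)=\pi$, and put $\bar y=v^{-1}(\lambda)\ge y$. Define
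\begin{equation}\label{h}
h(z)=\begin{cases}
\min\{\rho c,\ c+G/z\}, & 0<z\le y,\\
(\pi+V(z))/z, & y\le z\le\bar y,\\
\lambda, & z\ge\bar y.
\end{cases}
\end{equation}
This function is continuous. It is nonincreasing because $zv(z)-V(z)\le\pi$ for $z\le\bar y$. Set
\begin{align}
N&=(cy+G)/\theta-V(y),\label{N}\\
D&=V^*(\lambda/\theta)+\frac1\theta\int_0^{\bar y}(h(z)-\lambda)\,dz.\label{D}
\end{align}
Since $h\ge\lambda$ and $v^{-1}(\lambda/\theta)\ge\bar y$, we also have
\begin{equation}\label{Dmax}
D=\max_{z\ge0}\Big\{\frac1\theta\int_0^z h(\tau)\,d\tau-V(z)\Big\}.
\end{equation}
Taking $z=y$ and using $yh(y)=cy+G$ gives $0<N\le D$. Finally, let
\begin{equation}\label{Phi}
\Phi_\theta(V,\rho)=\inf\Big\{\frac ND:\ y>0,\ 0\le G\le(\rho-1)yv(y)\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1)$ and $\rho=1/(1-\alpha)$.
\begin{itemize}
\item[(i)] For arbitrary concave pay-offs, every Stackelberg equilibrium of PAM-S$(\theta)$ with markup at most $\rho$ satisfies
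\begin{equation}\label{main}
\mathcal E\ge\min_\ell\Phi_\theta(V_\ell,\rho).
\end{equation}
If all pay-offs lie in $\mathcal U_\alpha$, every equilibrium has markup at most $\rho$, and hence satisfies (\ref{main}).
\item[(ii)] For one link with any cost $V$, the infimum of $\mathcal E$ over pay-offs in $\mathcal U_\alpha$ and their equilibria equals $\Phi_\theta(V,\rho)$. Two users suffice to approach it.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\noindent\emph{Remark:} For $\alpha=0$ we have $G=0$ and $h\equiv c$, so $\Phi_{1/2}(V,1)$ is exactly (\ref{old}). The proof gives the slightly stronger inequality (\ref{sumratio}), which also contains the multi-link bound of \cite{ns} for linear pay-offs.

\subsection{Efficiency Bound for Polynomial Link Costs}
\begin{corollary}\label{cor:poly}
Let $V(y)=ay^n$ with $a>0$ and $n>1$. Then $\Phi_\theta(V,\rho)$ does not depend on $a$, and equals
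\begin{equation}\label{poly}
\phi_{\theta,n}(\rho)=\min_{0\le w\le1}
\frac{\frac{n-\theta}{n-1}+g}
{\theta^{-\frac1{n-1}}(1+g)+g\ln\frac1w+\frac{\psi(g)}n},
\end{equation}
where $g=\frac n{n-1}(\rho-1)w$ and $\psi(g)=(1+g)\ln(1+g)-g$. For fixed $\theta$ and $n$, $\phi_{\theta,n}(\rho)\ln\rho\to1$ as $\rho\to\infty$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:poly}.\end{IEEEproof}

For PAM-S on one link with quadratic cost, evaluating (\ref{poly}) gives the following worst-case efficiencies over $\mathcal U_\alpha$, to two decimals.
\begin{center}
\begin{tabular}{c|cccc}
$\alpha$ & $0$ & $0.1$ & $0.5$ & $0.9$\\\hline
Efficiency & $0.75$ & $0.70$ & $0.51$ & $0.30$
\end{tabular}
\end{center}
Taking $w=1$ in (\ref{poly}) shows that the guarantee $3/4$ fails on $\mathcal U_\alpha$ for every $\alpha>0$. The decay as $\alpha\to1$ is only logarithmic.

\subsection{Worst-Case Bound on Efficiency}
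We now place no restriction on the concave pay-offs, and ask when competition alone controls the markup.

\begin{theorem}\label{thm:threshold}
Consider PAM-S$(\theta)$ with $L$ suppliers.
\begin{itemize}
\item[(i)] Let $\theta L\le1$ and fix any costs. There are one-user instances with equilibria of arbitrarily small efficiency.
\item[(ii)] Let $\theta L>1$ and $V_\ell(y)=a_\ell y^n$ with $n>1$. Put $A=\max_\ell a_\ell/\min_\ell a_\ell$. For an integer $i$ with $1/\theta<i\le L$, let $r_i>1$ be the unique solution of
\begin{equation}\label{ri}
k(L-i+1)\Big(1-\frac1r\Big)\Big(\frac rA\Big)^{\frac1{n-1}}=1.
\end{equation}
Then, for any number of users and all concave pay-offs, every equilibrium satisfies
\begin{equation}\label{rhoi}
\mathcal E\ge\phi_{\theta,n}(\rho_i)>0,\qquad \rho_i=r_i\,\frac{\theta(i-1)}{\theta i-1}.
\end{equation}
\item[(iii)] For fixed $L\ge2$, $A$ and $n$, the bound (\ref{rhoi}) with $i=L$ tends to $1$ as $\theta\to1$. For fixed $\theta$, $A$ and $n$, the bound with $i=\lceil L/2\rceil$ tends to the linear-pay-off value $\phi_{\theta,n}(1)$ as $L\to\infty$.
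\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:threshold}.\end{IEEEproof}

For quadratic costs, $r_L=1+A/k$. PAM-S itself has no positive guarantee with one or two suppliers. With three identical quadratic suppliers it has $\rho_3=4$, and the bound is about $0.39$. With only two such suppliers, the choice $\theta=0.95$ gives $\rho_2=10/9$, and the bound is about $0.926$ for all concave pay-offs.

\section{Full Efficiency with a Single Supplier}\label{sec:dim}
By Theorem~\ref{thm:threshold}(i), no choice of $\theta$ gives a uniform guarantee when $L=1$. We therefore consider general mechanisms for one supplier. Let $\mathcal D$ be the set of instances in which each $U_m$ is strictly concave and $U_m'(x)\to0$ as $x\to\infty$.

A \emph{mechanism} has a signal set $B\subseteq\mathbb R^{d_0}$ for the supplier and a signal set $S_m\subseteq\mathbb R^{d_m}$ for each user. Its \emph{dimension} is $d=d_0+\dots+d_M$. A locally Lipschitz map takes the signals $(b,\mathbf s)$ to rates $x_m\ge0$, user payments $t_m$, a supply $y\ge\sum_mx_m$, and a payment $T$ to the supplier. The net pay-offs are $U_m(x_m)-t_m$ and $T-V(y)$. The mechanism is \emph{pay-your-bid} if $S_m=[0,\infty)$ and $t_m=s_m$, as in PAM-S.

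Following \cite{ns}, a Stackelberg equilibrium consists of a response $\sigma(b)$ that is a pure Nash equilibrium among the users for each $b\in B$, and a signal $b$ that is optimal against $\sigma$.

\begin{definition}[Implementation]
A mechanism implements SYSTEM under a given solution concept if every instance in $\mathcal D$ has an equilibrium, and every equilibrium has efficiency $1$, gives all agents nonnegative net pay-offs, and satisfies $T\le\sum_mt_m$.
\end{definition}

\begin{theorem}\label{thm:dim}
Consider one supplier and $M$ users.
\begin{itemize}
\item[(i)] If a mechanism implements SYSTEM in Stackelberg equilibrium, then the supplier earns $W^s$ at every equilibrium of every instance in $\mathcal D$, and $d\ge2M$.
\item[(ii)] Among pay-your-bid mechanisms that do so, the minimum of $d_0$ is $M+1$, so the minimum of $d$ is $2M+1$.
\item[(iii)] A mechanism with simultaneous moves and $d=M+3$ implements SYSTEM in pure Nash equilibrium.
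\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:dim}.\end{IEEEproof}

\noindent\emph{Remark:} The supplier in PAM-S sends $M$ numbers, exactly one fewer than (ii) requires. Parts (i) and (iii) show that the Stackelberg minimum exceeds the Nash minimum when $M\ge4$. In both parts, a deficit is ruled out only at equilibrium.

\section{Conclusion}\label{sec:concl}
We extended the efficiency bound for the supplier-led double auction from linear to concave pay-offs, in terms of the markup, and showed that the extension is exact on a single link. For costs $a_\ell y^n$, two suppliers and a suitable exponent $\theta$ make the loss arbitrarily small without additional signals. For one supplier who leads, full efficiency in the sense of Section~\ref{sec:dim} gives that supplier the whole surplus.

Three questions remain. We have not proved multi-link existence without concavity of $xU_m'(x)$. We do not claim that the constants in Theorem~\ref{thm:threshold}(ii) are tight. Finite capacities have not been treated.

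\appendices

\section{Proofs of Lemmas~\ref{lem:resp} and \ref{lem:foc}}\label{app:lemmas}
\emph{Lemma~\ref{lem:resp}:} A user pays nothing on a link with $\beta_{m\ell}=0$. On any other link, rate $x_{m\ell}$ costs $x_{m\ell}^{1/\theta}\beta_{m\ell}^{1-1/\theta}$. This is strictly convex and superlinear, with slope zero at the origin. The optimal rates on these links are therefore unique and positive, and the first-order conditions are (\ref{resp}).

If $b=0$ then $\xi(q)=q$. If $b>0$, the map $\xi\mapsto\xi-bP_m(\xi)^k$ is continuous, strictly increasing, negative near $0$ and unbounded above. So $\xi(q)$ is well defined, continuous and increasing. By (\ref{resp}), a bid that sells rate $q$ to user $m$ results in total rate $\xi(q)$ and price $R_{m\ell}(q)$. Conversely, the bid $q/R_{m\ell}(q)^k$ sells exactly $q$. This gives (\ref{supplier}).

\emph{Lemma~\ref{lem:foc}:} Write $q=x_{m\ell}$ and $R=R_{m\ell}$. Then $R$ is nonincreasing and $R(q)=\mu_m$. We perturb $q$ by a small $\delta>0$.

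(a) If $q>0$, lowering $q$ by $\delta$ loses at most $\mu_m\delta$ in revenue and saves $c_\ell\delta+o(\delta)$ in cost. Hence $\mu_m\ge c_\ell$. If $q=0$, optimality gives $\delta R(\delta)\le c_\ell\delta+o(\delta)$, so $\mu_m\le c_\ell$. In either case $\mu_m$ is finite. Also $y_\ell>0$, since otherwise $0<\mu_m\le v_\ell(0)=0$.

(b) We may assume that $z=x_m-q=b\mu_m^k$ is positive. Since $\xi(q+\delta)\ge x_m$, (\ref{xi}) gives
\[
R(q+\delta)\ge\mu_m(1-\delta/z)^{1/k}.
\]
Optimality, as $\delta\to0$, gives $\mu_m(1-q/(kz))\le c_\ell$. This is (b).

(c) By (a) we may assume that $q>0$. By (\ref{xi}), $\xi(q+\delta)\le x_m+\delta$, so
\[
R(q+\delta)\ge P_m(x_m+\delta)\ge\mu_m(1+\delta/x_m)^{-\alpha}.
\]
Optimality gives $\mu_m(1-\alpha q/x_m)\le c_\ell$, and $q\le x_m$. \QEDB

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
We show that (\ref{supplier}) is a concave program, and then solve all the first-order conditions together.

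Let $J_m(x)=(xP_m(x))'$. The function $xP_m(x)$ is positive and concave on $(0,\infty)$, and so is nondecreasing. It tends to $0$ at the origin, since $xU_m'(x)\le U_m(x)$. Hence $J_m$ is nonincreasing, $0\le J_m\le P_m$, and $J_m(0+)=P_m(0)$.

\emph{Concavity:} For $P>0$, $0\le J\le P$ and $s\in[0,1]$, put $e=1-J/P$, $\kappa=k(1-s)$, and
\[
H(P,J,s)=P\Big(1-\frac{se}{1+\kappa e}\Big).
\]
Then $J\le H\le P$, and $H$ is nonincreasing in $s$. Since $e\in[0,1]$,
\[
\frac{\partial H}{\partial J}=\frac s{(1+\kappa e)^2}\ge0,\quad
\frac{\partial H}{\partial P}=1-\frac{s(1+\kappa e^2)}{(1+\kappa e)^2}\ge0.
\]
For $q>0$ take $P=P_m(\xi)$, $J=J_m(\xi)$ and $s=q/\xi$, where $\xi=\xi(q)$. Differentiating (\ref{xi}) gives $\xi'=1/(1+\kappa e)$, and so
\[
(qR_{m\ell}(q))'=H\big(P_m(\xi),J_m(\xi),q/\xi\big).
\]
As $q$ grows, the first two arguments do not increase. The third equals $1-bP_m(\xi)^k/\xi$ and does not decrease. The domain of $H$ is convex, so the derivative is nonincreasing in $q$. Thus $qR_{m\ell}(q)$ is concave. It is continuous at $0$, with right derivative $R_{m\ell}(0)$.

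\emph{Fixed point:} For a rate matrix $X$, define
\[
F_{m\ell}(X)=\min\Big\{1,H\Big(P_m(x_m),J_m(x_m),\frac{x_{m\ell}}{x_m}\Big)-v_\ell(y_\ell)\Big\},
\]
reading $H$ as $P_m(0)$ when $x_m=0$. The bounds $J\le H\le P$ show that $F$ is continuous, also when $P_m(0)=\infty$. Choose $Z$ with $v_\ell(Z)>P_m(Z)$ for all $m,\ell$. By Brouwer's theorem, some $X\in[0,Z]^{ML}$ equals the projection of $X+F(X)$ onto this cube.

If $x_{m\ell}=Z$ then $F_{m\ell}(X)<0$, which is impossible at a fixed point. Hence $F_{m\ell}(X)\le0$, with equality when $x_{m\ell}>0$. In particular each $P_m(x_m)$ is finite. The bids $\beta_{m\ell}=x_{m\ell}/P_m(x_m)^k$ induce $X$. The conditions on $F$ are the KKT conditions of the concave programs (\ref{supplier}), so these bids form an equilibrium. \QEDB

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Proof of the Lower Bound}
The claim about the markup on $\mathcal U_\alpha$ is Lemma~\ref{lem:foc}(c). Fix an equilibrium with markup at most $\rho$, and put
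\[
G_\ell=\sum_mx_{m\ell}(\mu_m-c_\ell).
\]
By Lemma~\ref{lem:foc}(a), $0\le G_\ell\le(\rho-1)c_\ell y_\ell$. Construct $\pi_\ell,\lambda_\ell,\bar y_\ell,h_\ell,N_\ell,D_\ell$ from $(V_\ell,y_\ell,G_\ell)$ as in (\ref{h})--(\ref{D}). Then $\pi_\ell$ is the equilibrium profit of supplier $\ell$. Let
\[
K_m=U_m(x_m)-\mu_mx_m/\theta\ge0,\qquad K=\sum_mK_m.
\]
The objective (\ref{system}) at equilibrium equals $K+\sum_\ell N_\ell$. We will show that $W^s\le K+\sum_\ell D_\ell$. Since $N_\ell\le D_\ell$, this gives
\begin{equation}\label{sumratio}
\mathcal E\ge\frac{K+\sum_\ell N_\ell}{K+\sum_\ell D_\ell}\ge\frac{\sum_\ell N_\ell}{\sum_\ell D_\ell},
\end{equation}
and (\ref{main}) follows.

\smallskip
\noindent\emph{\textbf{Step 1}: The demand facing one supplier.}

For $0<u<\mu_m$ let $d_{m\ell}(u)=\sup\{q:R_{m\ell}(q)>u\}$, and for $u\ge\mu_m$ let $d_{m\ell}(u)=0$. By continuity, $d_{m\ell}(u)>x_{m\ell}$ when $u<\mu_m$. Let $\tau_\ell(u)$ be the length of the interval $\{z>0:h_\ell(z)>u\}$. We claim that
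\begin{equation}\label{level}
\sum_md_{m\ell}(u)\le\tau_\ell(u)\qquad\text{for all }u>\lambda_\ell.
\end{equation}
Suppose this fails at some $u$. We drop $\ell$ from $c,y,\bar y,G,\pi,h,\tau$ and $V$. The set $\mathcal M=\{m:\mu_m>u\}$ is nonempty, so $c<u<\rho c$. Also $\tau(u)<\bar y$. Choose $q_m\in[0,d_{m\ell}(u))$ for $m\in\mathcal M$, with total $z\in(\tau(u),\bar y)$, and put $q_m=0$ for $m\notin\mathcal M$. Then $h(z)\le u$, and $R_{m\ell}(q_m)>u$ on $\mathcal M$.

If $z\ge y$, selling $\mathbf q$ earns more than
\[
uz-V(z)\ge zh(z)-V(z)=\pi.
\]
This contradicts equilibrium.

If $z<y$, then $h(z)=c+G/z$ because $h(z)<\rho c$. So $(u-c)z\ge G$. Choose $\mathbf q'$ with total $y$ and
\[
q_m\le q_m'\le\max\{q_m,x_{m\ell}\}\quad\text{for all }m.
\]
Users in $\mathcal M$ still pay a price above $u$. Any other user with $q_m'>0$ has $q_m'\le x_{m\ell}$, and so pays a price of at least $\mu_m\ge c$. The revenue from $\mathbf q'$ therefore exceeds $cy+(u-c)z\ge cy+G$, while its cost is $V(y)$. This again contradicts equilibrium, and proves (\ref{level}).

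The integral of $\tau_\ell$ over $(\lambda_\ell,\infty)$ equals $\int_0^{\bar y_\ell}(h_\ell-\lambda_\ell)$. Hence
\begin{equation}\label{star}
V_\ell^*(\lambda_\ell/\theta)+\frac1\theta\sum_m\int_{\lambda_\ell}^\infty d_{m\ell}(u)\,du\le D_\ell.
\end{equation}

\smallskip
\noindent\emph{\textbf{Step 2}: A dual bound on the social utility.}

Let $j$ minimize $\lambda_\ell$, and write $\lambda=\lambda_j$. For $u<\mu_m$ let $d_m(u)=\sup\{x:P_m(x)>u\}$, and otherwise let $d_m(u)=0$. Since $\int_0^\infty(P_m-\mu_m)^+=\theta K_m$, every $z\ge0$ satisfies
\begin{align*}
U_m(z)-\frac{\lambda z}\theta
&\le K_m+\frac1\theta\int_0^\infty\big(\min\{P_m(x),\mu_m\}-\lambda\big)^+dx\\
&=K_m+\frac1\theta\int_\lambda^\infty d_m(u)\,du.
\end{align*}
Pricing all bandwidth in (\ref{system}) at $\lambda/\theta$ thus gives
\begin{equation}\label{dual}
W^s\le K+\frac1\theta\sum_m\int_\lambda^\infty d_m(u)\,du+\sum_\ell V_\ell^*(\lambda/\theta).
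\end{equation}

Let $\lambda<u<\mu_m$. By (\ref{level}), $q=d_{mj}(u)$ is finite, so $R_{mj}(q)=u$ by continuity. Applying (\ref{xi}) to supplier $j$, we obtain
\[
d_m(u)\le\xi(q)=d_{mj}(u)+\sum_{\ell\ne j}x_{m\ell}(u/\mu_m)^k.
\]
Substitute this in (\ref{dual}), and use (\ref{star}) for supplier $j$. The result is $W^s\le K+D_j+\sum_{\ell\ne j}\Gamma_\ell$, where
\[
\Gamma_\ell=V_\ell^*(\lambda/\theta)+\frac1\theta\sum_{m:\mu_m>\lambda}x_{m\ell}\int_\lambda^{\mu_m}(u/\mu_m)^k\,du.
\]

\smallskip
\noindent\emph{\textbf{Step 3}: Proof that $\Gamma_\ell\le D_\ell$.}

Suppose first that $\lambda\ge\theta c_\ell$. We have $\Gamma_\ell\le f(\lambda)$, where
\[
f(u)=V_\ell^*(u/\theta)+\frac1\theta\sum_mx_{m\ell}(\mu_m-u)^+.
\]
For $u\ge\theta c_\ell$, the right derivative of $f$ is at least $(v_\ell^{-1}(u/\theta)-y_\ell)/\theta\ge0$. So $f(\lambda)\le f(\lambda_\ell)$. Since $d_{m\ell}(u)\ge x_{m\ell}$ for $u<\mu_m$, (\ref{star}) gives $f(\lambda_\ell)\le D_\ell$.

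Suppose next that $\lambda<\theta c_\ell$. Then $V_\ell^*(\lambda/\theta)\le V_\ell^*(c_\ell)=c_\ell y_\ell-V_\ell(y_\ell)$. Each integral in $\Gamma_\ell$ is at most $\mu_m/(k+1)=(1-\theta)\mu_m$. Therefore
\[
\Gamma_\ell\le c_\ell y_\ell-V_\ell(y_\ell)+\frac{1-\theta}\theta(c_\ell y_\ell+G_\ell)\le N_\ell\le D_\ell.
\]
This completes the proof of (i).

\subsection{Proof of Tightness}
Fix $(y,G)$ as in (\ref{Phi}). Take two users with $P_1=h$ and $P_2\equiv c$. On its successive smooth pieces, $zh(z)$ has derivative $\rho c$, $c$, $v(z)$ or $\lambda$, each of which is at least $c$. Since $h\le\rho c$, we get $(zh)'\ge(1-\alpha)h$. So $z^\alpha h(z)$ is nondecreasing, and both pay-offs lie in $\mathcal U_\alpha$.

No choice $(q_1,q_2)$ earns the supplier more than $\pi$. If $q_1\le y$, the profit is at most
\[
G+c(q_1+q_2)-V(q_1+q_2)\le G+V^*(c)=\pi.
\]
If $q_1>y$, add the two inequalities
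\[
q_1h(q_1)\le\pi+V(q_1),\qquad cq_2\le V(q_1+q_2)-V(q_1).
\]
For $q_1>\bar y$, the first of these follows from $V^*(\lambda)=\pi$.

Let $x_1=G/((\rho-1)c)$, or $x_1=0$ if $G=0$, and let $x_2=y-x_1$. This allocation has revenue $\rho cx_1+cx_2=cy+G$ and profit $\pi$, so it is an equilibrium. Each $P_m$ is constant on $(0,x_m]$, so its objective value is $N$. Since $h\ge c$, SYSTEM is solved by serving user $1$ alone, and $W^s=D$ by (\ref{Dmax}). Thus every ratio in (\ref{Phi}) is the efficiency of an equilibrium. \QEDB

\section{Proof of Corollary~\ref{cor:poly}}\label{app:poly}
Changing the units of rate and money does not alter $N/D$. So take $y=c=1$ and $V(z)=z^n/n$. Write $G=(\rho-1)w=(n-1)g/n$. Then
\[
\pi=\frac{n-1}n(1+g),\qquad \lambda\bar y=\bar y^n=1+g,
\]
and $V^*(\lambda/\theta)=\theta^{-n/(n-1)}\pi$. Integrating (\ref{h}) gives
\[
\int_0^{\bar y}h=1+G+G\ln\frac1w+\frac\pi n\ln(1+g)+\frac g{n^2}.
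\]
Multiplying (\ref{N}) and (\ref{D}) by $\theta n/(n-1)$ now yields the numerator and denominator of (\ref{poly}).

For the limit, put $\bar g=n(\rho-1)/(n-1)$, so that $g\ln(1/w)=g\ln\bar g-g\ln g$. The function $\psi(g)/n-g\ln g$ is bounded above on $[0,\infty)$, and the numerator in (\ref{poly}) is at least $1+g$. Hence $1/\phi_{\theta,n}(\rho)\le\ln\rho+O(1)$. Choosing $g=\ln\rho$ gives $1/\phi_{\theta,n}(\rho)\ge\ln\rho-O(\ln\ln\rho)$. \QEDB

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
\emph{Part (i):} The condition $\theta L\le1$ is equivalent to $k(L-1)\le1$. Take $\varepsilon\in(0,1)$ so small that $v_\ell(\varepsilon)\le1/\varepsilon$ for all $\ell$. Define
\[
\Delta(u)=\frac1u+(L-1)\varepsilon^{1+k}u^k,\qquad0<u\le1/\varepsilon.
\]
For $u<1/\varepsilon$,
\[
\Delta'(u)=-u^{-2}\big(1-k(L-1)(\varepsilon u)^{1+k}\big)<0.
\]
So $\Delta$ decreases from $\infty$ to $L\varepsilon$. Let the single user have $P=1/\varepsilon$ on $[0,L\varepsilon]$ and $P=\Delta^{-1}$ beyond. This function is continuous, positive and nonincreasing.

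Let every supplier bid $\varepsilon^{1+k}$. By (\ref{resp}), each sells $\varepsilon$. By (\ref{xi}), each faces $R(q)=\min\{1/\varepsilon,1/q\}$. Its revenue is then $\min\{q/\varepsilon,1\}$, so $q=\varepsilon$ is optimal. This equilibrium has objective value at most $L/\theta$. On the other hand, $P(x)\ge1/x$ for $x\ge\varepsilon$, so
\[
W^s\ge\theta^{-1}\ln(1/\varepsilon)-V_1(1).
\]
Letting $\varepsilon\to0$ proves (i).

\emph{Part (ii):} Fix an equilibrium, and number the suppliers so that $c_1\le\dots\le c_L$. Note that $i\ge2$ and $k(i-1)>1$.

We first compare the prices with $c_i$. Suppose $\mu_m>c_i$. By Lemma~\ref{lem:foc}(a), suppliers $1,\dots,i$ all serve user $m$. The one among them who sells least to $m$ has $x_m-x_{m\ell}\ge(i-1)x_{m\ell}>0$. Lemma~\ref{lem:foc}(b) then gives $1\ge k(i-1)(1-c_i/\mu_m)$. Hence, for every $m$,
\begin{equation}\label{pricebound}
\frac{\mu_m}{c_i}\le\frac{k(i-1)}{k(i-1)-1}=\frac{\theta(i-1)}{\theta i-1}.
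\end{equation}

We next bound $r=c_i/c_1$. Since $\mu_m\ge c_\ell$ whenever $x_{m\ell}>0$, Lemma~\ref{lem:foc}(b) for supplier $1$ gives
\[
x_{m1}\ge k\sum_{\ell\ge2}\Big(1-\frac{c_1}{c_\ell}\Big)x_{m\ell}
\ge k\Big(1-\frac1r\Big)\sum_{\ell\ge i}x_{m\ell}.
\]
From $c_\ell=na_\ell y_\ell^{n-1}$ we have $y_\ell\ge(r/A)^{1/(n-1)}y_1$ for $\ell\ge i$. Sum the last display over $m$ and divide by $y_1>0$. This shows that the left side of (\ref{ri}) is at most $1$. That expression increases from $0$ to $\infty$ on $r\ge1$, so $r\le r_i$. With (\ref{pricebound}), the markup is at most $\rho_i$. Theorem~\ref{thm:main} and Corollary~\ref{cor:poly} now give (\ref{rhoi}).

\emph{Part (iii):} In both limits, $k(L-i+1)\to\infty$ and $k(i-1)\to\infty$. Hence $\rho_i\to1$. The expression (\ref{poly}) is jointly continuous in $(\theta,\rho)\in(0,1]\times[1,\infty)$, and equals $1$ at $\theta=\rho=1$. \QEDB

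\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}
For instances in $\mathcal D$, SYSTEM has a unique solution $\mathbf x^s$, and its total rate $y^s$ is positive.

\smallskip
\noindent\emph{\textbf{Step 1}: The supplier earns the social utility.}

Fix the pay-offs and a cost $V$, and consider the costs $aV$ for $a>0$. Let $W(a)$ and $y(a)$ be the social utility and the optimal total rate. By uniqueness, $y(a)$ is continuous. It is strictly decreasing, because the marginal pay-off of a served user equals $av(y(a))$. Also $y(a)\to0$, and hence $W(a)\to0$, as $a\to\infty$.

Let $\mathcal A$ be the set of pairs $(b,\mathbf s)$ such that $\mathbf s$ is a Nash equilibrium of the users given $b$. This set does not depend on $a$. Put
\[
\Pi(a)=\sup_{\mathcal A}\,\{T-aV(y)\}.
\]
Take any Stackelberg equilibrium for cost $aV$, with response $\sigma$ and supplier pay-off $\Pi_0\ge0$. Every pair $(b,\mathbf s)\in\mathcal A$ that pays the supplier at least $\Pi_0$ is also an equilibrium outcome: it suffices to redefine $\sigma(b)=\mathbf s$. By implementation, every such pair has $y=y(a)$ and pays the supplier at most $W(a)$. It follows that $0\le\Pi(a)\le W(a)$, and that
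\[
\Pi(a')\ge\Pi(a)-(a'-a)V(y(a))\quad\text{for all }a,a'>0.
\]
The function $W$ satisfies the same inequality. Exchanging $a$ and $a'$, and using the continuity of $y$, shows that both functions have derivative $-V(y(a))$. Both vanish at infinity, so $\Pi=W$.

Suppose that $\Pi_0<W(a)$. Take $a'\ne a$ close to $a$, and a pair with supply $y(a')$ that nearly attains $\Pi(a')=W(a')$. Under cost $aV$ this pair pays more than $\Pi_0$. It is then an equilibrium outcome with supply different from $y(a)$, a contradiction. Hence $\Pi_0=W(a)$.

The net pay-offs are nonnegative and sum to at most $W(a)$. So every user's net pay-off is zero, that is,
\begin{equation}\label{extract}
t_m=U_m(x_m^s)\quad\text{at every equilibrium}.
\end{equation}

\smallskip
\noindent\emph{\textbf{Step 2}: The bound $d\ge2M$.}

Take any $\mathbf x,\mathbf t\in(0,\infty)^M$ and any $\mu$ with $0<\mu<\min_mt_m/x_m$. Choose $U_m(z)=\gamma_m\log(1+z/\eta_m)$ with $U_m(x_m)=t_m$ and $U_m'(x_m)=\mu$. This is possible because $x_mU_m'(x_m)/U_m(x_m)$ takes every value in $(0,1)$ as $\eta_m$ varies. Let $V(y)=\mu y^2/(2\sum_mx_m)$.

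The vector $\mathbf x$ solves SYSTEM for this instance. By (\ref{extract}), its equilibria have rates $\mathbf x$ and payments $\mathbf t$. So the image of the map $F:(b,\mathbf s)\mapsto(\mathbf x,\mathbf t)$ contains $(0,\infty)^{2M}$. A locally Lipschitz map cannot increase Hausdorff dimension, so $d\ge2M$. This proves (i).

\smallskip
\noindent\emph{\textbf{Step 3}: Pay-your-bid mechanisms need one more signal.}

We use two standard facts \cite[Ch.~3]{eg}. First, a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a Lipschitz extension to $\mathbb R^d$. Second, under a Lipschitz map from a bounded open subset of $\mathbb R^d$ to $\mathbb R^d$, almost every point has finitely many preimages, and the map is differentiable at each of them. The second fact combines the area formula, Rademacher's theorem, and the preservation of null sets by such maps.

Step 2 gives $d_0\ge M$. Suppose that $d_0=M$. Cover $B\times(0,\infty)^M$ by countably many bounded open boxes in $\mathbb R^M\times(0,\infty)^M$, so that $F$ is Lipschitz on the part of its domain in each box. Extend $F$ to each box. By the second fact, some $(\mathbf x,\mathbf t)\in(0,\infty)^{2M}$ has only countably many preimages under $F$, and an extension is differentiable at each of them. Varying $s_1$ slightly does not leave the domain of $F$, so $\partial x_1/\partial s_1$ exists at each preimage.

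For each $\mu\in(0,\min_mt_m/x_m)$, the instance of Step 2 has an equilibrium at one of these preimages. There $s_1=t_1>0$ maximizes $U_1(x_1)-s_1$, so
\[
\mu\,\frac{\partial x_1}{\partial s_1}=1.
\]
Each preimage can therefore serve only one value of $\mu$. There are uncountably many values, a contradiction. Thus $d_0\ge M+1$.

\smallskip
\noindent\emph{\textbf{Step 4}: A two-part tariff attains $d_0=M+1$.}

The supplier announces a price $\mu>0$ and fees $f_m\ge0$. User $m$ pays $s_m$ and receives $x_m=(s_m-f_m)^+/\mu$. Set $y=\sum_mx_m$ and $T=\sum_ms_m$. Best responses exist because $U_m'$ vanishes at infinity. They give the users nonnegative net pay-offs, so the supplier earns at most $W^s$.

Take $\mu=v(y^s)$ and $f_m=(1-\varepsilon)(U_m(x_m^s)-\mu x_m^s)$. For $0<\varepsilon<1$, strict concavity makes buying $x_m^s$ the unique best response. The supplier's pay-off tends to $W^s$ as $\varepsilon\to0$. Every equilibrium therefore pays the supplier $W^s$, and so is efficient. At $\varepsilon=0$, buying $x_m^s$ is still a best response, and selecting it gives an equilibrium. This proves (ii).

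\smallskip
\noindent\emph{\textbf{Step 5}: A simultaneous mechanism with $d=M+3$.}

The supplier sends $\mu>0$ and $e\ge0$. Each user sends $s_m\ge0$, and user $1$ also sends $\nu\in\mathbb R$. Set
\[
x_m=\frac{s_m}\mu,\qquad y=e+\sum_mx_m,\qquad T=\nu y-(\mu-\nu)^2.
\]
Let $t_1=s_1+(\nu-\mu+e)^2$, and $t_m=s_m$ for $m\ge2$.

At a Nash equilibrium, $\nu=\mu-e$ and each $x_m$ maximizes $U_m(x)-\mu x$. If $e>0$, the supplier gains by moving $\mu$ slightly towards $\nu$ and adjusting $e$ to hold $y$ fixed. So $e=0$ and $\nu=\mu$. Raising $e$ is not profitable, so $v(y)\ge\mu$, and hence $\sum_ms_m>0$. The first-order condition in $\mu$ then gives $v(y)=\mu$.

These are the optimality conditions of SYSTEM. Moreover $T=\mu y=\sum_mt_m$, and all net pay-offs are nonnegative. Conversely, take $\mu=\nu=v(y^s)$, $e=0$ and $s_m=\mu x_m^s$. Each user is best responding, and the supplier earns $V^*(\nu)$, which no deviation can exceed. So an equilibrium exists. This proves (iii). \QEDB

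\end{document}
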